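# The Price of Taking Turns: Tight Bounds for Serializing Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Search in a simultaneous-move game solves a normal form game at every node, whereas search in a turn-based game needs only maxima, minima and averages. We determine how large a turn-based game must be to stand in for a simultaneous one. Take a zero-sum deterministic Markov game whose players have $m\ge n$ actions. We ask for a perfect-information turn-based game that reproduces its depth-$D$ minimax backup, to within a fraction $\epsilon$ of the payoff range, for every frontier value function. The worst-case size of such a game is
$$\exp\big(\Theta(D\log m\log n/\epsilon^2)\big),$$
provided $\epsilon$ is below an absolute constant and $D\log m/\epsilon^2$ is at most a small fixed power of $n$. The lower bound permits chance moves, cycles, arbitrary side payments and even small simultaneous sub-moves. In particular, there are polynomial-size Markov games for which every turn-based substitute with fewer than $\exp(n^{\Omega(1)})$ positions is, in the worst case, asymptotically no better than a constant guess. The proof extends the approximation method of circuit complexity to monotone systems with feedback.

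## 1 Introduction

Much of game-playing technology assumes that players alternate and see each other's moves. Many applications violate this assumption, because vehicles, sensors and software agents act at the same time. A designer can respond by changing the solver or by changing the game.

Becker and Sunberg (2025) change the solver. Their Simultaneous AlphaZero runs regret matching at each node of a depth-$D$ tree and evaluates the frontier with a learned value function. They motivate this design by observing that letting one player move first hands the other an artificial advantage.

That observation rules out only the simplest change of game. The first player could instead announce a list of actions, from which chance draws one after the opponent has replied. The players could also bid for the right to move last, negotiate over many rounds, or return to earlier positions. If some construction of this kind were small and accurate, ordinary expectiminimax backups would suffice for simultaneous play. We show that none improves on the announced list by more than a constant factor in the exponent.

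**Contributions.** We prove matching upper and lower bounds on the logarithm of the size of a turn-based translation, jointly in the depth, the accuracy and both action counts (Theorems 1 and 4). The lower bound holds for a Markov game with only $O(Dm)$ states, and for large $n$ it exceeds the size of the fully unrolled simultaneous tree. It applies to every convergent system of monotone backups with moderate fan-in.

The proof has two new components. The first is a fixed-point form of the approximation method, which handles cycles with no dependence on the discount or the duration of play (Theorem 2). The second is a sunflower-type lemma for the set of actions beaten by a random sparse mixed strategy (Lemma 5), which yields the sharp exponent.

## 2 Background

A two-player zero-sum deterministic Markov game has a state space $\mathcal S$, a root $s_0$, a transition map $f$, a bounded reward $r$ and a discount $\gamma\in(0,1]$. Player 1 maximizes and has $m$ actions. Player 2 minimizes and has $n$ actions. By symmetry we assume $m\ge n\ge2$. Logarithms are natural. The Shapley operator is
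$$(\mathcal TV)(s)=\operatorname{val}\big(r(s,i,j)+\gamma V(f(s,i,j))\big)_{i,j},$$
where $\operatorname{val}$ is the mixed-strategy value of a matrix.

Depth-$D$ search with frontier values $V:\mathcal S\to[0,1]$ aims to compute $(\mathcal T^DV)(s_0)$. Let $\Delta$ be the length of the smallest interval containing the payoff $\sum_{t<D}\gamma^tr_t+\gamma^DV(s_D)$ for all plays from $s_0$ and all such $V$.

### 2.1 Turn-Based Translations

A *turn-based game* is a finite directed graph of positions with a designated start, played with perfect information. Each position belongs to Player 1, to Player 2 or to chance, or is an exit. Edges carry arbitrary real rewards. An exit is labelled by a state $s$ and pays a nondecreasing, possibly constant, function of $V(s)$. The *size* is the number of positions plus edges.

Cycles are allowed, but the game must be *stopping*: for some $t$, play from any position reaches an exit within $t$ moves with probability at least $1/2$, whatever the players do. No bound on $t$ is imposed. Discounting can be modelled by a chance move to a constant exit.

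**Definition 1.** An *$\epsilon$-translation* is a turn-based game whose value is within $\epsilon\Delta$ of $(\mathcal T^DV)(s_0)$ for every $V:\mathcal S\to[0,1]$.

A translation may depend arbitrarily on the Markov game, $D$ and $\epsilon$, and may take unlimited time to construct. Its rules may not depend on $V$. This matches the use of search in training, where $V$ changes at every iteration. It also excludes a single position that stores the answer.

### 2.2 Monotone Networks

Our lower bound holds in a broader model.

**Definition 2.** A *monotone network* is a finite set of gates, one of which is the output $o$. Gate $g$ applies a nondecreasing real function $F_g$ to some gate values and inputs. The number of these arguments is its *fan-in*. For every input $z$, the joint update $v\mapsto F(v,z)$ must have a fixed point $u(z)$ to which its iterates converge from every starting vector.

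Iterating the update gives the comparison principle
$$v\le F(v,z)\ \Rightarrow\ v\le u(z),\qquad v\ge F(v,z)\ \Rightarrow\ v\ge u(z).\tag{1}$$

A turn-based game of size $N$ gives a monotone network with input $V$, at most $N$ gates and fan-in at most two. Split every move into binary moves and take the Bellman equations. Since the game is stopping, a power of the update is a sup-norm contraction, and its fixed point is the value (Shapley 1953).

Softmax and power-mean backups are also admissible gates. So is a simultaneous move with $d$ joint actions, which has fan-in $d$.

## 3 Related Work

Bošanský et al. (2016) use the two naive serializations as bounds for pruning. Kovařík and Lisý (2020) and Becker and Sunberg (2025) retain simultaneous moves and analyze no-regret solvers within the tree. Ibsen-Jensen (2026) approximates the values of finite concurrent stochastic games in polynomial time. Our separation therefore concerns what turn-based games can represent, and does not stem from computational hardness.

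Althöfer (1994) and Lipton and Young (1994) show that $O(\log n/\epsilon^2)$ sampled actions suffice in a matrix game. Our upper bound combines their argument with a total-variance bound of the kind used by Azar, Munos and Kappen (2013). Klein and Young (2015) use random matrices to show that such sample sizes are necessary. Bounds on support size, however, constrain only one way of taking turns.

Our lower bound builds on the approximation method of Razborov (1985) and Alon and Boppana (1987). We use its robust-sunflower form (Rossman 2014; Cavalar, Kumar and Rossman 2020) and the notion of spreadness (Alweiss et al. 2021). Pudlák (1997), Haken and Cook (1999) and Jukna (1999) treat real-valued gates.

The closest lower bounds separate linear programming from monotone circuits (de Oliveira Oliveira and Pudlák 2019) and show that bipartite matching needs monotone circuits of size $2^{n^{1/3-o(1)}}$ (Cavalar et al. 2025). They concern acyclic circuits and do not identify the dependence on accuracy. Unrolling does not extend them to our model, because a small game can last arbitrarily long.

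Our sunflower lemma uses planting and a second moment, as in the proof of the spread lemma by Mossel et al. (2022). There the random set has independent elements. Here it is determined by a short list of opponent actions.

## 4 The Price of Taking Turns

Section 4.1 gives the construction. The lower bound then takes three steps: a criterion for networks with cycles, its application to one normal form game, and an amplification over $D$ stages. All proofs are in the appendix.

### 4.1 Announcing a Sample

Replace each simultaneous move by three turns. Player 1 announces a list of $K$ actions, Player 2 chooses an action, and chance picks a uniform entry of the list. Adding the sampling errors stage by stage would require $K$ to be quadratic in $D$. A linear dependence suffices because the value has bounded total variance along a play.

**Theorem 1 (Upper bound).** *For every Markov game, $D\ge1$ and $\epsilon\in(0,1]$, the choice $K=\lceil16D\log n/\epsilon^2\rceil$ gives an acyclic $\epsilon$-translation of size $\exp(O(D\log m\log n/\epsilon^2))$.*

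### 4.2 Networks with Cycles

The approximation method normally replaces gates by simple approximators in topological order. A network with cycles has no such order. We choose all approximators at once, as a fixed point of a larger monotone system. They give a subsolution on one class of inputs and a supersolution on another, so (1) applies without any accumulation of error.

Identify $z\in\{0,1\}^m$ with a subset of $[m]$. A distribution $\mu$ on subsets of $[m]$ is *$R$-spread* if $\Pr_{S\sim\mu}(I\subseteq S)\le R^{-|I|}$ for every $I$.

**Theorem 2 (Approximation with feedback).** *Let $w,d\ge1$ be integers and $R>1$. Let $x,y$ be random subsets of $[m]$ such that:*

- *(a) $\Pr(T\subseteq x)\le\rho^{|T|}$ for every $T$;*
- *(b) for every $R$-spread $\mu$ on sets of size at most $2w$, the probability that $y$ contains no set in the support of $\mu$ is at most $\delta$.*

*Consider a monotone network on $\{0,1\}^m$ with $N$ gates and fan-in at most $d$. Suppose*
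$$\zeta:=2dR\rho\le\tfrac18,\qquad N\le\zeta^{-w},\qquad N(m+1)^{4w}\delta<1.$$
*Then some $y_0$ in the support of $y$ satisfies $\Pr_x\big(u_o(x)\le u_o(y_0)\big)\ge1/2$.*

### 4.3 A Hard Normal Form Game

Fix a matrix $G$ with entries $\pm1$ and a margin $\lambda$. A set $x$ of rows is *safe* if some distribution on $x$ earns at least $-\lambda/8$ against every column. A set $y$ of rows is *beaten* if some distribution on columns holds every row of $y$ to at most $-\lambda/4$.

For a random $G$, a random set of $O(\lambda^{-2}\log n)$ rows is safe and satisfies (a). The main work is to prove (b) for the rows beaten by a random list of $\Theta(\lambda^{-2}\log m)$ columns.

**Theorem 3 (One stage).** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose $\lambda\in(0,1/2]$ and $\lambda^{-2}\log m\le n^{c_0}$. Then there is a sign matrix $G$ with $m$ rows and fewer than $n$ columns such that every monotone network on $\{0,1\}^m$ with fan-in at most $\sqrt m$ and at most*
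$$\exp\big(c_0\lambda^{-2}\log m\log n\big)$$
*gates has $u_o(x)\le u_o(y)$ for some safe $x$ and some beaten $y$.*

### 4.4 From One Stage to Depth $D$

We play $G$ repeatedly and keep a running score. The frontier values encode which rows Player 1 may use without penalty. A difference of order $\lambda$ in the drift of the score changes the winning probability by order $\lambda\sqrt D$.

**Theorem 4 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Suppose $0<\epsilon\le1/400$ and $D\log m/\epsilon^2\le n^c$. For every $\gamma\in(0,1]$, there is a deterministic Markov game with $O(Dm)$ states whose $\epsilon$-translations all have size at least*
$$\exp\big(cD\log m\log n/\epsilon^2\big).$$
*The same bound holds for the number of gates in any monotone network of fan-in at most $\sqrt m$ that approximates $(\mathcal T^DV)(s_0)$ within $\epsilon\Delta$ for all $V$.*

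Thus the bound persists if the translation may use simultaneous moves with $m^{1/4}$ actions per player. With a longer horizon, the error approaches the error $\Delta/2$ of a constant guess.

**Corollary 1 (Exponential separation).** *For all large $n$, there is a deterministic Markov game with $O(n^2)$ states and $n$ actions per player such that, at depth $D=n$, every turn-based game of size at most $\exp(n^{c_0/2})$ errs by at least $(1/2-o(1))\Delta$ for some $V$.*

By contrast, regret matching (Hart and Mas-Colell 2000), run at each state and depth, approximates this backup with polynomially many arithmetic operations. Its updates are not monotone in the payoffs. Theorem 4 shows that an efficient solver built from operations of bounded fan-in must share that feature.

## 5 Conclusion

In the range of Theorem 4, translating a depth-$D$ simultaneous-move game into a turn-based one costs $\exp(\Theta(D\log m\log n/\epsilon^2))$. Cycles, side payments and small simultaneous sub-moves improve the exponent by at most a constant factor. We have not optimized the constants.

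Some restriction on the range is necessary. Player 2 can announce an entire mixed strategy on a grid, which gives size $(mn)^D(nD/\epsilon)^{O(n)}$. For large $n$, this beats the sampling bound once $D\log m/\epsilon^2\ge n^{1+\Omega(1)}$. The intermediate range remains open, and our lower bound says nothing about three-action benchmarks such as those of Becker and Sunberg. It also concerns the size of a translation, and does not bound the time of a search that visits only part of one.

# Appendix A: Theoretical Results

We use two standard facts.

- **Tarski's theorem** (Tarski 1955). An order-preserving map from a complete lattice to itself has a fixed point.
- **The Azuma–Hoeffding inequality.** A sum of $k$ martingale differences, each conditionally confined to an interval of length $2b$, exceeds $t>0$ with probability at most $\exp(-t^2/(2kb^2))$.

### A.1 The sampled translation

**Proof of Theorem 1.** Use one copy of the three-turn construction for each joint-action history of length less than $D$. The chance edges at stage $t$ pay $\gamma^tr$, and the exits pay $\gamma^DV$. The size is $O((mn)^Dm^KnK)$, which is within the stated bound.

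Fix $V$ and rescale total payoffs to $[0,1]$. Let $X(h)$ be the value of the simultaneous game after history $h$, including rewards already collected. In the translation, Player 1 commits to a mixed strategy from a restricted set. By backward induction, its value is at most $X(\emptyset)$.

For the reverse inequality, put $\eta=\epsilon/4$. Fix $h$, and let $Q_{ij}=X(h,i,j)-X(h)\in[-1,1]$. An optimal strategy $\sigma$ at $h$ has $\mathbb E_{i\sim\sigma}Q_{ij}\ge0$ for every $j$. Since $e^{t-t^2}\le1+t$ for $t\ge-1/2$, independent draws $i_1,\dots,i_K\sim\sigma$ satisfy
$$\mathbb E\sum_{j=1}^n\exp\Big(-\eta\sum_{l=1}^K\big(Q_{i_lj}+\eta Q_{i_lj}^2\big)\Big)\le n.$$
Some list therefore satisfies, for every $j$,
$$\frac1K\sum_{l=1}^K\big(Q_{i_lj}+\eta Q_{i_lj}^2\big)\ge-\alpha,\qquad\alpha:=\frac{\log n}{\eta K}.$$

Let Player 1 announce such a list at every history, and put $\Phi(X)=X+2\eta X^2$. Because $1\le1+4\eta X\le2$,
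$$\Phi(X+Q)-\Phi(X)=(1+4\eta X)Q+2\eta Q^2\ge(1+4\eta X)(Q+\eta Q^2).$$
The conditional expected increment of $\Phi$ is thus at least $-2\alpha$ against any reply. Summing over stages, the expected payoff is at least $X(\emptyset)-2\eta-2D\alpha\ge X(\emptyset)-\epsilon$. ∎

### A.2 Approximation with feedback

Let $\mathcal K$ consist of the subsets of $[m]$ of size at most $2w$, so $|\mathcal K|\le(m+1)^{2w}$. Call $U:\mathcal K\to\mathbb R$ *closed* if it obeys two rules:

1. $U(C)\ge U(C')$ whenever $C'\subseteq C$.
2. $U(C)\ge\min_{S\in\operatorname{supp}\mu}U(C\cup S)$ whenever $\mu$ is $R$-spread and all these unions lie in $\mathcal K$.

For $z\subseteq[m]$, define
$$\widehat U(z)=\max_{T\subseteq z,\ |T|\le2w}U(T),\qquad\check U(z)=\max_{T\subseteq z,\ |T|\le w}U(T).$$

**Lemma 1 (Closure).** *Every $U$ has a least closed majorant $\operatorname{cl}U$, whose values lie in the range of $U$. The map $\operatorname{cl}$ is order-preserving. Under hypothesis (b),*
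$$\Pr\big(\widehat{\operatorname{cl}U}(y)\ne\widehat U(y)\big)\le|\mathcal K|^2\delta.$$

*Proof.* While some rule is violated at a set $C$, raise the value at $C$ to the right-hand side of that rule. All values stay in the original range, which has at most $|\mathcal K|$ elements. The process therefore ends within $|\mathcal K|^2$ steps.

By induction, each intermediate function lies below every closed majorant of $U$. The final function is thus the least closed majorant, and order preservation follows.

A step of the first kind never changes $\widehat U(y)$. A step of the second kind can change it only if $C\subseteq y$. If also $S\subseteq y$ for some $S\in\operatorname{supp}\mu$, then $C\cup S\subseteq y$ already has at least the new value, and nothing changes. Each step therefore changes $\widehat U(y)$ with probability at most $\delta$. ∎

Call $S$ *critical for $(U,C)$* if it is inclusion-minimal among sets with $C\cup S\in\mathcal K$ and $U(C\cup S)>U(C)$. Such a set is nonempty and disjoint from $C$.

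**Lemma 2 (Few critical sets).** *If $U$ is closed, at most $R^t$ sets of size $t$ are critical for $(U,C)$.*

*Proof.* Suppose their family $\mathcal F$ has more than $R^t$ members. Choose an inclusion-maximal set $I$ contained in at least $R^{-|I|}|\mathcal F|$ members; the empty set qualifies. Then $|I|<t$, since a set of size $t$ lies in at most one member.

By maximality, the uniform distribution on $\{S\setminus I:I\subseteq S\in\mathcal F\}$ is $R$-spread. Rule 2 gives $U(C\cup I)>U(C)$. This contradicts the minimality of the members containing $I$. ∎

**Proof of Theorem 2.**

*Choosing the approximators.* For input $i$, set $U_i(T)=\mathbf 1[i\in T]$. This function is closed, because some set in the support of any $R$-spread distribution omits $i$. Moreover, $\widehat U_i(z)=\check U_i(z)=z_i$.

By (1), $u(\emptyset)\le u([m])$. By monotonicity, each map $F(\cdot,z)$ preserves the box between these vectors. Hence
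$$U_g\ \longmapsto\ \operatorname{cl}\big(T\mapsto F_g(U(T),T)\big)$$
defines an order-preserving self-map of the complete lattice $\prod_g[u_g(\emptyset),u_g([m])]^{\mathcal K}$. Let $(U_g)$ be a fixed point, and write $U(T)$ for the vector $(U_g(T))_g$.

*A subsolution.* Since $N|\mathcal K|^2\delta<1$, Lemma 1 gives a $y_0$ in the support of $y$ such that, for every gate,
$$\widehat U_g(y_0)=\max_{T\in\mathcal K,\ T\subseteq y_0}F_g(U(T),T)\le F_g(\widehat U(y_0),y_0).$$
By (1),
$$U_o(\emptyset)\le\widehat U_o(y_0)\le u_o(y_0).\tag{2}$$

*A supersolution.* Fix $x$ and a gate $g$. Starting from $C=\emptyset$, repeat the following step while $|C|\le w$.

Suppose some argument $g'$ of $g$ has $\check U_{g'}(x)>U_{g'}(C)$. Take $T\subseteq x$ attaining $\check U_{g'}(x)$. Then $C\cup T\in\mathcal K$ and $U_{g'}(C\cup T)>U_{g'}(C)$, so $T$ contains a critical set for $(U_{g'},C)$. Add that set to $C$. If no such argument exists, stop.

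If the process stops with $|C|\le w$, then
$$\check U_g(x)\ge U_g(C)\ge F_g(U(C),C)\ge F_g(\check U(x),x).\tag{3}$$

Otherwise $x$ contains a set of some size $t>w$ built by such steps. There are at most $2^t$ choices for the sizes of the steps and at most $d^t$ for the arguments. By Lemma 2, there are then at most $R^t$ choices for the critical sets. By (a), the probability that (3) fails at some gate is at most
$$N\sum_{t>w}(2dR\rho)^t\le N\zeta^w/7\le1/7.$$

Also, $x$ contains a critical set for $(U_o,\emptyset)$ with probability at most $\sum_{t\ge1}(R\rho)^t\le1/15$. Outside these two events, (1) gives
$$u_o(x)\le\check U_o(x)=U_o(\emptyset).$$
Combining this with (2) completes the proof. ∎

### A.3 The sign matrix

Put $\Lambda=\lambda^{-2}\log m$, and define
$$k=\lceil\Lambda/100\rceil,\qquad q=\lfloor n^{1/4}\rfloor,\qquad w=\lfloor10^{-9}\lambda^{-2}\log n\rfloor,\qquad R=m^{1/8},$$
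$$\beta=10^{-5},\qquad\tau=n^{0.01},\qquad\xi=k^{-2},\qquad\delta=2^kq^{-\beta k}.$$

In A.3–A.5 we assume that $\Lambda\le n^{0.0001}$ and that $n$ exceeds a sufficiently large absolute constant. Since $\Lambda>2$, both follow from $\Lambda\le n^{c_0}$ when $c_0$ is small. Then $k$, $2w$, $\lambda^{-2}$ and $\log m$ are all at most $\Lambda$. Also $w\ge1$, $\xi\le\lambda/8$ and $kq^2<n$.

The matrix has $m$ rows and $k$ blocks of $q^2$ columns. For a set $S$ of rows, define
$$\Pi_S(j)=\prod_{i\in S}(1-\lambda G_{ij}),\qquad L_S(j)=\min\{\Pi_S(j),\tau\}.$$
Weighting columns by $L_S$ favors those that are bad for the rows in $S$. Write $\langle\cdot\rangle_A$ for the average over $j\in A$.

**Lemma 3.** *There is a sign matrix $G$ with the following properties.*

1. *Every column has average at least $-\lambda/16$.*
2. *For every set $E$ of at most $\beta k$ columns, at most $n^{0.06}$ rows have $\sum_{j\in E}G_{ij}>\lambda k/8$.*
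3. *For every set $A$ of $q$ columns, there is a set $B(A)$ of at most $n^{0.06}$ rows such that all $S,S'\in\mathcal K$ disjoint from $B(A)$ satisfy*
$$
\begin{aligned}
|\langle L_S\rangle_A-1|&\le\xi,\\
|\langle L_SG_{i\cdot}\rangle_A+\lambda|&\le\xi\quad(i\in S),\\
\langle L_SL_{S'}\rangle_A&\le(1+\lambda^2)^{|S\cap S'|}+\xi.
\end{aligned}\tag{4}
$$

*Proof.* Choose independent uniform signs. Property 1 fails with probability at most $n\exp(-m\lambda^2/512)=o(1)$.

For property 2, fix $E$. A given row exceeds the bound with probability at most $\exp(-\lambda^2k/(128\beta))\le m^{-2}$. At least $2k$ rows do so with probability at most $m^{-2k}$. There are at most $n^k\le m^k$ sets $E$, and $2k\le n^{0.06}$. Property 2 therefore fails with probability $o(1)$.

For property 3, fix $A$, and call $(S,S')$ *defective* if (4) fails. For each column,
$$\mathbb E\Pi_S=1,\qquad\mathbb E[\Pi_SG_{i\cdot}]=-\lambda\ \ (i\in S),\qquad\mathbb E[\Pi_S\Pi_{S'}]=(1+\lambda^2)^{|S\cap S'|}.$$
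Truncation can only decrease the third expectation. It changes the first two by at most
$$\mathbb E\Pi_S^2/\tau\le e^{2w\lambda^2}/\tau\le\xi/2.$$
Each average in (4) has $q$ independent terms of magnitude at most $\tau^2$. The expected number of defective pairs is therefore at most
$$(m+1)^{4w}\cdot2(2w+2)\exp\Big(-\frac{q\xi^2}{8\tau^4}\Big)\le\exp(-qn^{-0.05}).$$
Here we used $\xi^2/(8\tau^4)\ge n^{-0.045}$ and the fact that the prefactor has logarithm $O(\Lambda^2)$.

Pairs whose unions $S\cup S'$ are mutually disjoint are defective independently. Put $t=\lceil2n^{0.05}\log n\rceil$. The probability that $t$ defective pairs have disjoint unions is at most $\exp(-tqn^{-0.05})\le n^{-2q}$. There are at most $n^q$ sets $A$, so with probability $1-o(1)$ this happens for none of them.

For each $A$, take a maximal family of defective pairs with disjoint unions, and let $B(A)$ be the set of rows they use. Then $|B(A)|\le4wt\le n^{0.06}$. The pair $(\emptyset,\emptyset)$ is never defective, so by maximality every defective pair meets $B(A)$. ∎

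### A.4 Beaten sets cover spread families

Fix $G$ from Lemma 3. A sequence $J=(j_1,\dots,j_k)$ with one column from each block defines the beaten set
$$y(J)=\Big\{i:\sum_{b=1}^kG_{ij_b}\le-\lambda k/4\Big\}.$$
We identify these sequences with $[q^2]^k$.

**Lemma 4 (A branching subtree).** *Let $k\ge0$ and $e\ge-1$ be integers, and let $\mathcal J\subseteq[q^2]^k$ have density greater than $\phi(k,e):=2^kq^{-(e+1)}$. Then $\mathcal J$ contains the leaves of a depth-$k$ prefix tree in which every internal node has either $1$ or $q$ children, and every root-to-leaf path has at most $e$ nodes with one child.*

*Proof.* The hypothesis is impossible for $e=-1$, and the claim is immediate for $k=0$. Otherwise use induction on $k$, splitting $\mathcal J$ into fibers by its first coordinate.

If $q$ fibers have density greater than $\phi(k-1,e)$, join their trees at the root. If some fiber has density greater than $\phi(k-1,e-1)$, use it as the only child. If neither holds, the density of $\mathcal J$ is at most
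$$\phi(k-1,e)+q^{-1}\phi(k-1,e-1)=\phi(k,e),$$
a contradiction. ∎

**Lemma 5 (Covering).** *Let $\mu$ be an $R$-spread distribution on $\mathcal K$. For uniform $J$, the probability that $y(J)$ contains no set in the support of $\mu$ is at most $\delta$.*

*Proof.* Suppose the set $\mathcal J$ of such sequences has density greater than $\delta$. Apply Lemma 4 with $e=\lfloor\beta k\rfloor$. We will find a leaf $J$ of the resulting tree and a set $S\in\operatorname{supp}\mu$ with $S\subseteq y(J)$, contradicting $J\in\mathcal J$.

*Exceptional rows.* Give each node $v$ a set $B_v$ of at most $n^{0.06}$ rows, as follows.

- At a branching node whose children are the columns in $A$, put $B_v=B(A)$.
- At a node with one child, put $B_v=\emptyset$.
- At a leaf, let $E$ be the columns taken at the one-child nodes on its path. Let $B_v$ be the rows with $\sum_{j\in E}G_{ij}>\lambda k/8$.

*A planted walk.* Draw $S\sim\mu$ and walk down from the root. Abort on reaching any node $v$, including a leaf, with $S\cap B_v\ne\emptyset$. Otherwise, at a branching node, choose column $j\in A$ with probability $L_S(j)/(q\langle L_S\rangle_A)$.

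Let $P_t$ be the law at depth $t$ of the walk that chooses children uniformly and never aborts. Given $S$, write the probability that the planted walk reaches a depth-$t$ node $v$ as $P_t(v)W_S(v)$.

Consider one uniform step from a branching node. If $S$ or $S'$ meets $B_v$, the product $W_SW_{S'}$ becomes zero. Otherwise, by (4), it is multiplied in conditional expectation by at most
$$(1+\lambda^2)^{|S\cap S'|}\frac{1+\xi}{(1-\xi)^2}.$$
A step from a one-child node leaves it unchanged. Since $\xi=k^{-2}$, for every $t\le k$,
$$\mathbb E_{v\sim P_t}[W_S(v)W_{S'}(v)]\le2\kappa^{|S\cap S'|},\qquad\kappa:=(1+\lambda^2)^k\le2m^{0.01}.\tag{5}$$

*The walk rarely aborts.* Define $Z_i(v)=\mathbb E_{S\sim\mu}\big[\mathbf 1[i\in S]W_S(v)\big]$. For independent $S,S'\sim\mu$, inequality (5) and spreadness give
$$
\begin{aligned}
\mathbb E_{P_t}\sum_iZ_i^2
&\le2\,\mathbb E\big[|S\cap S'|\,\kappa^{|S\cap S'|}\big]\\
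&\le2\,\mathbb E_S\sum_{\emptyset\ne I\subseteq S}(2\kappa/R)^{|I|}\\
&\le2\big((1+2\kappa/R)^{2w}-1\big)\le16w\kappa/R.
\end{aligned}
$$
By Cauchy–Schwarz, the probability of aborting at depth $t$ is at most
$$\mathbb E_{v\sim P_t}\sum_{i\in B_v}Z_i(v)\le\big(16n^{0.06}w\kappa/R\big)^{1/2}\le m^{-0.025}.$$
The total probability of aborting is at most $(k+1)m^{-0.025}=o(1)$.

*Every planted row is beaten.* Condition on $S$ and fix $i\in S$. At each branching step taken, (4) bounds the conditional mean of $G_{ij}$ by
$$\frac{-\lambda+\xi}{1+\xi}\le-\frac{3\lambda}4.$$
Sum the deviations from these conditional means, using zero increments at the other steps and after an abort. This martingale exceeds $\lambda k/4$ at time $k$ with probability at most $\exp(-\lambda^2k/32)\le m^{-1/3200}$. Since $|S|\le n^{0.0001}$, with probability $1-o(1)$ this happens for no $i\in S$.

Hence some outcome has neither an abort nor such a deviation. Its path has at least $(1-\beta)k$ branching steps, and $S$ avoids the exceptional set of its leaf $J$. Every $i\in S$ therefore satisfies
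$$\sum_bG_{ij_b}\le-\tfrac34(1-\beta)\lambda k+\tfrac14\lambda k+\tfrac18\lambda k\le-\tfrac14\lambda k.$$
Thus $S\subseteq y(J)$, the required contradiction. ∎

### A.5 The one-stage lower bound

**Proof of Theorem 3.** Draw $M=\lceil1024\lambda^{-2}\log n\rceil$ independent uniform rows, and let $x$ be the set drawn. Hypothesis (a) of Theorem 2 holds with $\rho=M/m$.

By property 1 of Lemma 3, the empirical distribution of the draws earns at least $-\lambda/8$ against every column, except with probability $n\exp(-M\lambda^2/512)\le1/n$. Thus $x$ is safe with probability greater than $1/2$.

Let $y=y(J)$ for uniform $J$. This set is always beaten, and Lemma 5 gives hypothesis (b).

Take $d=\lfloor\sqrt m\rfloor$ and suppose $N\le m^{w/4}$. Then
$$\zeta\le2Mm^{-3/8}\le m^{-1/4}\le1/8,\qquad N\le\zeta^{-w}.$$
Furthermore,
$$\log\big(N(m+1)^{4w}\big)\le5w\log m\le5\cdot10^{-9}\Lambda\log n,$$
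whereas
$$\log(1/\delta)=k(\beta\log q-\log2)\ge\frac{\beta k\log n}5\ge2\cdot10^{-8}\Lambda\log n.$$

Theorem 2 therefore gives a beaten $y_0$ with $\Pr_x(u_o(x)\le u_o(y_0))\ge1/2$. Some $x$ in this event is safe. Finally, $m^{w/4}\ge\exp(10^{-10}\Lambda\log n)$, which proves the theorem for sufficiently small $c_0$. ∎

### A.6 The depth-$D$ lower bound

Given $G$ from Theorem 3, define a Markov game with zero rewards. Its states are the root $s_0$, absorbing states $\bot_i$ for $i\in[m]$, and pairs $(a,i)$. In a pair, $a\in\{-D,\dots,D\}$ is the score and $i$ is the last row played.

At $(a,i)$, Player 1 chooses a row $i'$. Simultaneously, Player 2 chooses a column or a *challenge*.

- Column $j$ leads to $(a+G_{i'j},i')$. The score is clipped to its range, which has no effect during the first $D$ moves.
- A challenge leads to $\bot_i$.

The root has score zero, and a challenge there acts as the first column. Any spare actions of Player 2 also duplicate that column. The game has $O(Dm)$ states, and $\Delta=\gamma^D$.

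For a threshold $\theta$ and $z\in\{0,1\}^m$, set
$$V_z(\bot_i)=z_i,\qquad V_z(a,i)=z_i\mathbf 1[a\ge\theta],\qquad V_z(s_0)=0.$$
Each frontier value is zero or a coordinate of $z$. A monotone network with input $V$ thus becomes one with input $z$, with no increase in size or fan-in.

Let $\Psi(p)$ be the probability that a $D$-step $\pm1$ walk from zero, with up-probability $p$, ends at or above $\theta$. Put $p_+=\frac12-\frac\lambda{16}$ and $p_-=\frac12-\frac\lambda8$.

**Lemma 6.** *If $x$ is safe and $y$ is beaten, then*
$$(\mathcal T^DV_x)(s_0)\ge\Delta\Psi(p_+),\qquad(\mathcal T^DV_y)(s_0)\le\Delta\Psi(p_-).$$

*Proof.* Under $V_x$, Player 1 repeatedly uses the distribution witnessing safety. Any challenge after the first move yields frontier value one. Against any column, the score rises with probability at least $p_+$.

Under $V_y$, Player 2 challenges whenever the last row lies outside $y$, and otherwise uses the distribution that beats $y$. Playing a row outside $y$ then yields zero, including on the final move. Playing a row in $y$ raises the score with probability at most $p_-$.

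The walk's probability of ending at or above $\theta$ is nondecreasing in its current position. Both bounds follow by backward induction. ∎

By Theorem 3 and Lemma 6, a network with fan-in at most $\sqrt m$ and at most $\exp(c_0\lambda^{-2}\log m\log n)$ gates errs on some $V_z$ by at least
$$\frac\Delta2\big(\Psi(p_+)-\Psi(p_-)\big).\tag{6}$$
By Section 2.2, the same holds for turn-based games of that size.

**Proof of Theorem 4.** Take $\theta=0$, $\lambda=200\epsilon/\sqrt D$ and $c=c_0/40000$. The hypotheses of Theorem 3 hold. With $t=\lceil D/2\rceil$,
$$\Psi'(p)=D\binom{D-1}{t-1}p^{t-1}(1-p)^{D-t}.$$
The binomial coefficient is central, so it is at least $2^{D-1}/(2\sqrt D)$.

For $p\in[p_-,p_+]$, put $b=1-2p$. Then $0\le b\le1/\sqrt D$. Since $D-t\ge t-1$,
$$p^{t-1}(1-p)^{D-t}\ge2^{-(D-1)}(1-b^2)^{t-1}\ge2^{-D}.$$
Hence $\Psi'\ge\sqrt D/4$ on this interval, and
$$\Psi(p_+)-\Psi(p_-)\ge\lambda\sqrt D/64>2\epsilon.$$
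The error (6) exceeds $\epsilon\Delta$. Since $c_0\lambda^{-2}=cD/\epsilon^2$, the theorem follows. ∎

**Proof of Corollary 1.** Take $m=D=n$, $\lambda=n^{-c_0/4}$ and $\theta=-3\lambda D/16$. For large $n$, Theorem 3 applies, and its size threshold exceeds $\exp(n^{c_0/2})$.

The two walks have mean endpoints $\theta\pm\lambda D/16$. By the Azuma–Hoeffding inequality,
$$\Psi(p_+)-\Psi(p_-)\ge1-2\exp(-\lambda^2D/512)=1-o(1).$$
Substituting into (6) proves the claim. ∎
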